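# Which Performance Requirements Can Be Assigned? An Exact Single-Axis Criterion for Spacecraft Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which performance envelopes a spacecraft axis can be guaranteed to follow with limited torque and with noisy, delayed measurements. The axis is a double integrator with known time-varying torque limits, a known measurement schedule, and a disturbance bounded only in amplitude. Firstly, we prove that arbitrary time-varying bounds on the error and its rate can be enforced by some causal controller if and only if the envelope contains a sub-envelope satisfying explicit linear inequalities, each involving at most three instants. Necessity assumes $\nu^2\le 2\eta D$, where $\eta$, $\nu$ and $D$ bound the attitude noise, rate noise and disturbance. Subsequently, we treat a three-axis rigid spacecraft whose envelopes, sensor errors and initial data have small size $\delta$. There the criterion remains exact up to a change of order $\delta$ in the disturbance bound. Finally, for one axis with a constant torque limit and latency, measured initially at rest away from the target, we find the least overshoot-free envelope. In that setting we also determine how precisely a settling time can be assigned, within a factor of two in general and exactly in the limit of small uncertainty.

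## I. Introduction

Imaging, laser communication and servicing missions state their attitude requirements in the time domain. The pointing error has to enter a band near a chosen instant, stay there, and avoid overshoot. Before tuning a controller, the designer needs to know whether the actuators and sensors on board can meet such a requirement at all.

Prescribed Performance Control (PPC) [2] and funnel control [3] express a requirement as an envelope around the error. Lei [1] introduced the sharper Precisely-Assigned Performance (PAP) constraints, in which the settling time is bounded from both sides, and addressed them with a thin tube around a reference performance function. That paper also identified a basic gap: no explicit relation is known between an envelope and the performance that can be reached. Its analysis allows any tube width, while the torque limit and the update step appear only in its simulations.

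For limited inputs, sufficient feasibility conditions are available for saturated and bang-bang funnel controllers [4], [5]. Other designs relax the envelope during saturation [6], [7]. Dong, Guo and Berger [8] give sufficient conditions under actuator degradation, and an exact input threshold for a scalar plant with a constant box and exact state. Trodden, Maestre and Ishii [9] give sufficient conditions for infeasibility, also for fixed sets and exact state. Zapf et al. [10] bound the steady-state accuracy of all causal sampled controllers with unlimited input. Two obstacles separate these results from a full answer.

1. *Dependence on the Controller:* When a sufficient condition fails, another controller may still succeed. An exact answer must cover every nonlinear controller with memory, and every envelope shape.

2. *Imperfect Information:* With noise and delay, one input must serve all states consistent with the measurements. Some may need braking while others need acceleration.

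Target-tube reachability [11] and the stable bridges of differential games [12] describe such problems by recursions on sets of states. Several ideas used below come from this literature. Shinar and Glizer [13] convert a delayed-information game with terminal cost into a perfect-information game. Hafner and Del Vecchio [14] reduce safety for order-preserving systems to extreme states and inputs. The planar game behind our constant-latency results is the one-dimensional form of Isaacs' isotropic rocket [15], [16]. We are not aware of an earlier exact criterion for arbitrary envelopes under saturation, delay and noise.

*Motivation and Contribution Statement:* We show that the recursion on sets closes on the two boundary curves of the envelope. Throughout, the disturbance is bounded only in amplitude, and the torque limits and measurement schedule are known. All necessity statements assume $\nu^2\le2\eta D$. The contributions are as follows.

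1. For one axis, Theorem 1 gives a necessary and sufficient condition for arbitrary error and rate envelopes. It covers delay, sampling, sensor blackouts, and degraded or absent torque. Every assignable envelope is attained, as the update step tends to zero, by an interval observer, an affine virtual rate command, and a saturated rate loop.

2. Theorem 2 transfers the condition to a three-axis rigid spacecraft tracking any reference with bounded rate and acceleration. For data of small size $\delta$, the necessary and sufficient conditions differ by $O(\delta)$ in the disturbance bound.

3. Theorems 3 and 4 treat the PAP constraints for one axis with constant torque limit and latency, measured initially at rest away from the target. One explicit curve is the least overshoot-free envelope. The best settling-time precision is found within a factor of two, and its small-uncertainty asymptotics are found exactly.

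*Notations:* $\Pi_I$ is the nearest-point map onto a closed interval $I$, and $\mathrm{sat}_m=\Pi_{[-m,m]}$. We write $y_+=\max\{y,0\}$, and $\boldsymbol a^\times$ for the cross-product matrix. Bounds on inputs and second derivatives hold almost everywhere. The functions concerned have locally Lipschitz first derivatives.

## II. Preliminaries

**Lemma 1.** Let $0\le c\le c^*$, $|x-p^*|\le c^*$ and $|x-\hat p|\le c$. Put $p=p^*+\mathrm{sat}_{c^*-c}(\hat p-p^*)$. Then
$$x\in[p-c,\,p+c]\subseteq[p^*-c^*,\,p^*+c^*].$$

*Proof.* The inclusion follows from $|p-p^*|\le c^*-c$. Membership is clear if $p=\hat p$. If $p<\hat p$, then $p+c=p^*+c^*\ge x$ and $p-c<\hat p-c\le x$. The remaining case is symmetric. ∎

## III. Problem Formulation

### A. System Modeling

We use the rigid-body error model of [1]:
$$
\dot{\boldsymbol q}_{ev}=\boldsymbol F_e\boldsymbol\omega_e,\qquad
\dot q_{e0}=-\tfrac12\boldsymbol q_{ev}^{\mathrm T}\boldsymbol\omega_e,\qquad
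\boldsymbol J\dot{\boldsymbol\omega}_e=\boldsymbol\Omega_e+\boldsymbol u+\boldsymbol d. \tag{1}
$$
Here $(\boldsymbol q_{ev},q_{e0})$ is the error quaternion, $\boldsymbol J$ is the known inertia matrix, and $\boldsymbol F_e=\frac12(q_{e0}\boldsymbol I_3+\boldsymbol q_{ev}^\times)$. With error rotation $\boldsymbol C_e$, reference rate $\boldsymbol\omega_d$ and body rate $\boldsymbol\omega_s=\boldsymbol\omega_e+\boldsymbol C_e\boldsymbol\omega_d$,
$$\boldsymbol\Omega_e=\boldsymbol J\boldsymbol\omega_e^\times\boldsymbol C_e\boldsymbol\omega_d-\boldsymbol J\boldsymbol C_e\dot{\boldsymbol\omega}_d-\boldsymbol\omega_s^\times\boldsymbol J\boldsymbol\omega_s.$$

For rotation about one principal axis, let $x$ be the angle error multiplied by the moment of inertia, and let $u$ be the torque minus the reference torque. Then, exactly,
$$\ddot x=u+d. \tag{2}$$
We work with (2) except in Section V-B. The horizon $\mathcal T$ is $[0,T_f]$ or $[0,\infty)$.

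**Assumption 1.** The disturbance is measurable and $|d|\le D$, where $D>0$. The input is zero before time $0$. On $\mathcal T$ it satisfies $U_-(t)\le u(t)\le U_+(t)$, for known measurable functions with $-\bar U\le U_-\le U_+\le\bar U$.

**Assumption 2.** The sensors read $x+n_1$ and $\dot x+n_2$, with $|n_1|\le\eta$ and $|n_2|\le\nu$ at all times. At time $t$ the controller has the readings on $[\sigma_0,\sigma(t)]$. The schedule $\sigma$ is known and nondecreasing, $\sigma_0=\sigma(0)$, and the age $\tau(t)=t-\sigma(t)$ has a positive lower bound. The reading at $\sigma_0$ is given.

**Assumption 3.** $\nu^2\le2\eta D$.

Assumption 3 asks for a gyro that is accurate relative to the attitude sensor. It always holds when $\nu=0$.

Write $x=x_u+\xi$, where $x_u(t)=\int_0^t(t-s)u(s)\,ds$ and $\ddot\xi=d$. The controller can subtract its own contribution, so its information is equivalent to the *record*
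$$z=(z_1,z_2)=(\xi+n_1,\ \dot\xi+n_2). \tag{3}$$
A *scenario* is a triple $(\xi,n_1,n_2)$ that obeys the bounds and produces the given first reading. A *controller* is any map from records to admissible inputs such that $u$ on $[0,t]$ is determined by $z$ on $[\sigma_0,\sigma(t)]$.

Define the uncertainty radii
$$b(t)=\nu+D\tau(t),\qquad c(t)=\eta+\nu\tau(t)+\tfrac12D\tau(t)^2. \tag{4}$$
Extrapolating the newest reading gives
$$\hat p(t)=x_u(t)+z_1(\sigma(t))+\tau(t)z_2(\sigma(t)),\qquad \hat v(t)=\dot x_u(t)+z_2(\sigma(t)). \tag{5}$$
By Taylor's formula, $|x-\hat p|\le c$ and $|\dot x-\hat v|\le b$. The pair $(p_0,v_0)=(\hat p(0),\hat v(0))$ is known in advance.

### B. Performance Constraints

**1) Envelope Constraint.** An envelope requires
$$\underline\rho(t)\le x(t)\le\overline\rho(t),\qquad \underline\omega(t)\le\dot x(t)\le\overline\omega(t),\qquad t\in\mathcal T. \tag{6}$$
The four functions need no regularity. Lower bounds may equal $-\infty$ and upper bounds may equal $+\infty$. The envelope is *assignable* if one controller meets (6) in every scenario.

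**2) Precise Settling Without Overshoot.** Consider a positive initial error, a steady-state bound $\Delta_e$, and an overshoot allowance $0\le O_m<\Delta_e$, both in the units of $x$. Shift $x$ by $O_m$, and put $W=\Delta_e+O_m$, $t_1=T_{sd}-\Delta_T$ and $t_2=T_{sd}+\Delta_T$. With non-strict inequalities, the PAP constraints of [1] become
$$x(t)\ge0\ \text{ for all }t\ge0,\qquad x(t)\ge W\ \text{ for some }t\ge t_1,\qquad x(t)\le W\ \text{ for all }t\ge t_2. \tag{7}$$
The middle requirement forbids early settling. It is not an envelope constraint, because the error may satisfy it by entering the band and leaving again.

### C. Control Objective

We aim to characterize the assignable envelopes, to construct a controller for each, and to find the smallest $\Delta_T$ in (7).

## IV. Envelope Assignment Scheme

### A. Main Structure and Logic

The state is known to lie in a box with half-widths $c(t)$ and $b(t)$. Its upper corner must be able to stay below the upper boundary under the lowest torque. Its lower corner must be able to stay above the lower boundary under the highest torque. These two demands can conflict. Subsection IV-B states the condition that excludes a conflict, and Subsection IV-C builds the controller.

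### B. Assignability Condition

For a box centered at $(y,v)$ at time $t$, define for $T\ge t$
$$
\begin{aligned}
P_{t,y,v}(T)&=y+c(t)+(v+b(t))(T-t)+\int_t^T(T-s)(U_-(s)+D)\,ds,\\
Q_{t,y,v}(T)&=y-c(t)+(v-b(t))(T-t)+\int_t^T(T-s)(U_+(s)-D)\,ds.
\end{aligned} \tag{8}
$$
Let $\ell,r:\mathcal T\to\mathbb R$. We call $(y,v)$ *clear* at time $t$ for $(\ell,r)$ if, on $\mathcal T\cap[t,\infty)$,
$$P_{t,y,v}\le r,\qquad \dot P_{t,y,v}\le\overline\omega, \tag{9a}$$
$$Q_{t,y,v}\ge \ell,\qquad \dot Q_{t,y,v}\ge\underline\omega. \tag{9b}$$
The clear pairs form a closed convex set. Decreasing $v$ preserves (9a), and increasing $v$ preserves (9b).

**Definition 1.** The pair $(\ell,r)$ is a *core* if, for each $t\in\mathcal T$, the interval
$$Y(t)=[\ell(t)+c(t),\ r(t)-c(t)]$$
is nonempty and every $y\in Y(t)$ has a rate $v$ for which $(y,v)$ is clear.

By convexity, only the two endpoints of $Y(t)$ need checking. Each inequality in (9) that involves $v$ bounds it from one side, so $v$ can be eliminated by comparing each lower bound with each upper bound. The resulting inequalities are linear in $(\ell,r)$ and involve at most three instants.

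For example, suppose there are no rate bounds and $U_\pm=\pm U$, and put $a=U-D$. Then $(\ell,r)$ is a core exactly when $r-\ell\ge2c$ and
$$
\boxed{\ \frac{r(t+s_1)-y-c(t)}{s_1}-\frac{\ell(t+s_2)-y+c(t)}{s_2}\ \ge\ 2b(t)-\frac a2(s_1+s_2)\ } \tag{10}
$$
for both endpoints $y$ of $Y(t)$, all $t$, and all $s_1,s_2>0$ within the horizon. Thus, seen from the present position, the future envelope must leave a range of slopes that covers the rate uncertainty, less what the torque can correct.

### C. Controller

Fix a core and a step $h>0$, and let $t^k=kh$. The controller runs an auxiliary model driven by impulses $I_k$:
$$x^h(t)=\xi(t)+\sum_{k\ge1,\ t^k\le t}(t-t^k)I_k .$$
It maintains a box center $(p_k,v_k)$, starting from $(p_0,v_0)$.

**1) Virtual Control Law.** Choose a clear rate at each endpoint of $Y(t)$. Let $v^\circ(t,y)$ be their affine interpolation on $Y(t)$, extended by constants outside. If $y$ lies within $\varepsilon$ of $Y(t)$, then $(y,v^\circ(t,y))$ is clear for $(\ell-\varepsilon,r+\varepsilon)$, because changing $y$ only translates $P$ and $Q$.

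**2) Observer.** Let $(\hat p,\hat v)$ be the extrapolation (5) at $t^{k+1}$, with $x_u$ replaced by the contribution of $I_1,\dots,I_k$. Put
$$c^*=c(t^k)+hb(t^k)+\tfrac12Dh^2,\qquad b^*=b(t^k)+Dh.$$
These are the radii (4) for the age $\tau(t^k)+h\ge\tau(t^{k+1})$. Hence $c^*\ge c(t^{k+1})$ and $b^*\ge b(t^{k+1})$. Set
$$
\begin{aligned}
p_{k+1}&=p_k+hv_k+\mathrm{sat}_{c^*-c(t^{k+1})}(\hat p-p_k-hv_k),\\
v'&=v_k+\mathrm{sat}_{b^*-b(t^{k+1})}(\hat v-v_k).
\end{aligned} \tag{11}
$$

**3) Actual Control Law.** With $I_\pm=\int_{t^k}^{t^{k+1}}U_\pm(s)\,ds$, set
$$I_{k+1}=\Pi_{[I_-,I_+]}\big(v^\circ(t^{k+1},p_{k+1})-v'\big),\qquad v_{k+1}=v'+I_{k+1}. \tag{12}$$
On $[t^k,t^{k+1})$, let $u^h$ be a convex combination of $U_-$ and $U_+$ with integral $I_{k+1}$. On a final incomplete step, take $u^h=U_-$.

**Remark 1.** The input $u^h$ looks ahead by one step, and this disappears as $h\to0$. For constant limits $\pm U$, one can instead apply $I_k/h$ on $[t^k,t^{k+1})$, with $I_0=0$. This gives a causal sampled controller, to which the error estimates of Theorem 1 apply by the same proof. Only the readings at the instants $\sigma(t)$ are used, so the theorem also holds when only those samples are delivered.

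## V. Assignability Analysis

### A. The Exact Criterion

Necessity rests on scenarios in which the noise imitates an additional delay. Under Assumption 3, put
$$L=\nu/D,\qquad \eta_0=\eta-\nu^2/(2D)\ge0.$$
Take a measurable $w:[\sigma_0,\infty)\to[-1,1]$ and a sign $\varsigma\in\{-1,1\}$. The corresponding *test scenario* is
$$\ddot\zeta=Dw,\qquad \xi(t)=\zeta(t+L)+\varsigma\eta_0,\qquad z(t)=\big(\zeta(t)+L\dot\zeta(t),\ \dot\zeta(t)\big), \tag{13}$$
with the initial values of $\zeta$ fixed by the first reading. It is admissible, since $|\ddot\xi|\le D$, $|\xi-z_1|\le DL^2/2+\eta_0=\eta$, and $|\dot\xi-z_2|\le DL=\nu$.

The *upper continuation from $t$* of a test scenario sets $\varsigma=1$ and replaces $w$ by $1$ after $\sigma(t)$. The *lower continuation* uses $-1$ in both places. Neither changes the record up to $\sigma(t)$. Hence neither changes the input up to $t$, nor the pair $(\hat p(t),\hat v(t))$.

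Since $D(\tau+L)=b$ and $\frac12D(\tau+L)^2+\eta_0=c$, the two continuations satisfy
$$x(t)=\hat p(t)\pm c(t),\qquad \dot x(t)=\hat v(t)\pm b(t),\qquad d=\pm D\ \text{ from } t \text{ on}. \tag{14}$$
Each is also its own continuation from every later time.

**Theorem 1.** For the axis (2), under Assumptions 1–3, the following are equivalent.

(i) The envelope (6) is assignable.

(ii) Some controller, defined only on the records of test scenarios, meets (6) in every test scenario.

(iii) There is a core with $\underline\rho\le\ell\le r\le\overline\rho$ for which $(p_0,v_0)$ is clear at time $0$.

The implication (iii)⇒(i) does not need Assumption 3. Under (iii), the input $u^h$ violates the error bounds at time $t$ by at most $\bar Uh(t+h)$, and the rate bounds by at most $2\bar Uh$. A weak-* limit of these laws meets (6) exactly.

*Proof.* The implication (i)⇒(ii) is immediate.

**1) From (ii) to (iii).** Let $r(t)$ and $\ell(t)$ be the supremum and infimum of $x(t)$ over the test scenarios. They are finite and lie in the envelope. By (14) and $|x-\hat p|\le c$,
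$$Y(t)=[\inf\hat p(t),\ \sup\hat p(t)].$$

Fix a test scenario and a time $t$. Its upper continuation starts from $(\hat p+c,\hat v+b)$ and has acceleration at least $U_-+D$. Along it, for $T\ge t$,
$$P_{t,\hat p,\hat v}(T)\le x(T)\le r(T),\qquad \dot P_{t,\hat p,\hat v}(T)\le\dot x(T)\le\overline\omega(T).$$
The lower continuation gives (9b) in the same way. So $(\hat p(t),\hat v(t))$ is clear, and in particular $(p_0,v_0)$ is clear.

For fixed $t$, these pairs form a bounded set. Their closed convex hull is therefore compact, consists of clear pairs, and projects onto $Y(t)$. Hence $(\ell,r)$ is a core.

**2) The Invariant of the Controller.** Assume (iii), fix any scenario, and put $\varepsilon_k=k\bar Uh^2/2$. We prove by induction that:

(A) Just after $t^k$, the state $(x^h,\dot x^h)$ lies in the box with center $(p_k,v_k)$ and half-widths $c(t^k),b(t^k)$.

(B) The pair $(p_k,v_k)$ is clear at $t^k$ for $(\ell-\varepsilon_k,r+\varepsilon_k)$.

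Both hold for $k=0$. Suppose they hold for $k$, and write $t'=t^{k+1}$. Just before $t'$, the state lies in the box with center $(p_k+hv_k,v_k)$ and half-widths $c^*,b^*$. It also lies in the box with center $(\hat p,\hat v)$ and half-widths $c(t'),b(t')$. Apply Lemma 1 to each coordinate of (11). The impulse shifts the true rate and the center equally, so (A) follows for $k+1$. Lemma 1 also gives
$$p_{k+1}+c(t')\le p_k+hv_k+c^*,\qquad v'+b(t')\le v_k+b^*.$$

With $P=P_{t^k,p_k,v_k}$, these inequalities imply
$$p_{k+1}+c(t')\le P(t')+\tfrac12\bar Uh^2,\qquad v'+I_-+b(t')\le\dot P(t').$$
The curves $P$ and $P_{t',p_{k+1},v'+I_-}$ have the same second derivative after $t'$. Therefore $(p_{k+1},v'+I_-)$ satisfies (9a) for $r+\varepsilon_{k+1}$. Symmetrically, $(p_{k+1},v'+I_+)$ satisfies (9b) for $\ell-\varepsilon_{k+1}$.

Evaluating these two conditions at $T=t'$ shows that $p_{k+1}$ lies within $\varepsilon_{k+1}$ of $Y(t')$. So the rate $v^\circ=v^\circ(t',p_{k+1})$ satisfies both conditions. By (12),
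$$\min\{v^\circ,\ v'+I_+\}\le v_{k+1}\le\max\{v^\circ,\ v'+I_-\}.$$
The right-hand rate satisfies (9a), and the left-hand rate satisfies (9b). By monotonicity, $v_{k+1}$ satisfies both. This proves (B).

**3) Error Estimates.** Let $T\in[t^k,t^{k+1})\cap\mathcal T$. By (A) and (B),
$$x^h(T)\le P(T)+\tfrac12\bar Uh^2\le r(T)+\varepsilon_{k+1},\qquad \dot x^h(T)\le\overline\omega(T)+\bar Uh.$$
The lower bounds are symmetric. Replacing the impulses by $u^h$ changes the position by at most $\bar Uh^2/2$ per step, and hence by at most $\varepsilon_{k+1}$ in total. It changes the rate by at most $\bar Uh$. Since $2\varepsilon_{k+1}\le\bar Uh(T+h)$, the stated estimates follow.

**4) Passage to the Limit.** The admissible inputs form a weak-* compact subset of $L^\infty(\mathcal T)$. Fix a free ultrafilter on $\mathbb N$. For each record $z$, let $u[z]$ be the limit of $u^{1/n}[z]$ along it. Both $x(T)$ and $\dot x(T)$ are weak-* continuous in the input, so $u[z]$ meets (6).

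If two records agree up to $\sigma(t)$, their inputs $u^h$ agree on $[0,t-h]$. Their limits therefore agree on $[0,t]$. Hence $z\mapsto u[z]$ is a controller, and (i) holds. ∎

### B. The Three-Axis Spacecraft

For (1), define
$$\boldsymbol x=2\boldsymbol J\boldsymbol q_{ev},\qquad \boldsymbol m=\boldsymbol J\dot{\boldsymbol\omega}_d+\boldsymbol\omega_d^\times\boldsymbol J\boldsymbol\omega_d.$$
Assume $\|\boldsymbol\omega_d\|,\|\dot{\boldsymbol\omega}_d\|\le M$, $|u_i|\le U_i$ on $\mathcal T$, and $|d_i|\le D_i$ with $D_i>0$. Before time $0$ let $\boldsymbol u=\boldsymbol m$, and let $q_{e0}(\sigma_0)>0$. Each pair $(x_i,\dot x_i)$ is measured as in Assumption 2, with bounds $\eta_i,\nu_i$ and a common schedule. Each has its own envelope (6).

The data have *size $\delta$* if all envelope values, the first readings, $\eta_i$, $\nu_i$ and $\sigma_0$ are at most $\delta$ in modulus. The reference itself may be a large-angle slew. Let $\mathcal A_i(D')$ be the single-axis problem with the data of axis $i$, limits $U_\pm=\pm U_i-m_i(t)$, and disturbance bound $D'$.

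**Theorem 2.** There are $K,\delta_0>0$, depending only on $\boldsymbol J$, $M$ and the bounds $U_i,D_i$, such that the following hold for data of size $\delta\le\delta_0$.

1. If each $\mathcal A_i(D_i+K\delta)$ satisfies (iii), then the spacecraft envelope is assignable.
2. If the spacecraft envelope is assignable and $\nu_i^2\le2\eta_i(D_i-K\delta)$, then $\mathcal A_i(D_i-K\delta)$ satisfies (iii).

The second statement allows controllers that couple the axes. The proof is given in the Appendix.

### C. The Least Overshoot-Free Envelope

**Assumption 4.** The horizon is infinite, the age $\tau$ is constant, and there are no rate bounds. Also $U_\pm=\pm U$, $a=U-D>0$, and $v_0=0$.

Now $b$ and $c$ are positive constants. Define
$$\phi(x)=\sqrt{2a(x-2c)}-2b,\qquad W_*=2c+\frac{2b^2}{a},\qquad W_0=2c+\frac{b^2}{a}. \tag{15}$$
The function $\phi$ is increasing on $[2c,\infty)$ and vanishes at $W_*$.

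**Lemma 2.** Under Assumptions 1–4:

(a) If $r\ge W_*$, $\ddot r\ge-a$ and $\dot r\ge-\phi(r)$, then $(0,r)$ is a core.

(b) If $0<a'\le a$, $|\ddot r|\le a-a'$ and $\gamma=2c+2b^2/a'$, then $(r-\gamma,r)$ is a core.

(c) If a controller keeps $x\ge0$, then every upper continuation satisfies $x\ge2c$ and $\dot x\ge-\phi(x)$ from its starting time on.

*Proof.* At the endpoints of $Y(t)$, use the top pair $(r-c,\dot r-b)$ and the bottom pair $(\ell+c,\dot\ell+b)$. With $s=T-t$ and coefficients evaluated at $t$, their curves are
$$
\begin{aligned}
\text{top:}\quad&P=r+\dot rs-\tfrac a2s^2,&&Q=r-2c+(\dot r-2b)s+\tfrac a2s^2,\\
\text{bottom:}\quad&P=\ell+2c+(\dot\ell+2b)s-\tfrac a2s^2,&&Q=\ell+\dot\ell s+\tfrac a2s^2.
\end{aligned} \tag{16}
$$
In both (a) and (b), we have $\ddot r\ge-a$ and $\ddot\ell\le a$. So the top $P$ lies below $r$, and the bottom $Q$ lies above $\ell$.

In (a), the top $Q$ is at least $\big(\sqrt{r-2c}-s\sqrt{a/2}\big)^2\ge0$. The bottom $P$ is at most $W_*$.

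In (b), both $Q-\ell$ for the top pair and $r-P$ for the bottom pair are at least
$$\gamma-2c-2bs+\tfrac{a'}2s^2=\frac{(2b-a's)^2}{2a'}\ge0. \tag{17}$$

For (c), switch to the lower continuation at any time. By (14), it starts from $(x-2c,\dot x-2b)$ and has acceleration at most $a$. Thus $x-2c+(\dot x-2b)s+as^2/2\ge0$ for all $s\ge0$, which gives the claim. ∎

Suppose $p_0+c>W_*$. Put $t_c=\sqrt{a(p_0-c)-b^2/2}\,/a$, and define the continuous function $\rho_*$ by
$$\rho_*(t)=p_0+c+bt-\tfrac a2t^2\quad(0\le t\le t_c),\qquad \dot\rho_*=-\phi(\rho_*)\quad(t\ge t_c). \tag{18}$$

**Theorem 3.** Under Assumptions 1–4, with $p_0+c>W_*$, the envelope $0\le x\le\overline\rho$ is assignable if and only if $\overline\rho(t)\ge\rho_*(t)$ for every $t\ge0$.

In particular, let $W_*<W\le\rho_*(t_c)$ and $q=at_c-b$. The earliest time from which $x\le W$ can be guaranteed without overshoot is
$$T_{\min}=t_c+\frac1a\Big[q-\phi(W)+2b\ln\frac q{\phi(W)}\Big]. \tag{19}$$

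*Proof.* Along the parabola in (18), the quantity $\dot\rho_*+\phi(\rho_*)$ is positive up to the apex. It then decreases strictly, and would be negative at the level $W_*$. Substitution shows that its zero is $t_c$. Thus $\rho_*$ is continuously differentiable, stays above $W_*$, and is convex after $t_c$.

By Lemma 2(a), $(0,\rho_*)$ is a core. Its top pair at time $0$ is $(p_0,0)$. Theorem 1 gives sufficiency.

Conversely, take any controller that keeps $x\ge0$, and its upper continuation from $0$. This motion starts from $(p_0+c,b)$ and has $\ddot x\ge-a$, so $x\ge\rho_*$ up to $t_c$. Lemma 2(c) and scalar comparison extend the inequality to all later times.

Finally, (19) follows from $\int dx/\phi(x)=(\phi+2b\ln\phi)/a$. ∎

### D. The Precision of an Assigned Settling Time

Let $\Delta_T^*$ be the infimum of the $\Delta_T$ for which (7) can be guaranteed for every sufficiently large $T_{sd}$. For $W>W_*$, define
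$$\Theta(\gamma)=\int_W^{W+\gamma}\frac{dx}{\phi(x)}=\frac1a\Big[\phi(W+\gamma)-\phi(W)+2b\ln\frac{\phi(W+\gamma)}{\phi(W)}\Big]. \tag{20}$$

**Theorem 4.** Let Assumptions 1–4 hold, with $p_0\ge2W$ and $t_1\ge b/a$.

1. If $W\le W_*$, no controller guarantees (7).

2. If $W>W_*$ and $2\Delta_T\le\Theta(W_*)+2b/a$, then (7) can be guaranteed if and only if the following envelope is assignable:
$$x\ge0,\qquad x(t_1)\ge W,\qquad x(t)\le W\ \text{ for }t\ge t_2. \tag{21}$$

3. If $W>W_*$, then
$$\Theta(W_0)\le2\Delta_T^*\le\Theta(W_*)\le2\Theta(W_0). \tag{22}$$

4. As $b,c\to0$ with $a$, $W$ and $p_0$ fixed,
$$\Delta_T^*=(1+o(1))\,\frac{c+b^2/(2a)}{\sqrt{2aW}}. \tag{23}$$

By parts 2 and 3, Theorem 1 decides the PAP constraints exactly for all windows near the optimum.

*Proof.* **1) Lower Bounds.** Suppose a controller guarantees (7). If $W<W_*$, Lemma 2(c) gives $\dot x\ge-\phi(W)>0$ after $t_2$ along the upper continuation from $0$. This contradicts $x\le W$.

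Let $W\ge W_*$, and read $\Theta=\infty$ when $W=W_*$. By Lemma 2(c), an upper continuation with $x(t)\ge W+\gamma$ stays above $W$ for a further time $\Theta(\gamma)$. This forces $t_2\ge t+\Theta(\gamma)$. There are two cases.

*Case A: some test scenario has $x(t_1)<W$.* Its lower continuation from $t_1$ also starts below $W$. By (7), it reaches $W$ at a first time $t_3>t_1$, with $\dot x(t_3)\ge0$. Switch there to the upper continuation. By (14), this starts from $W+2c$ with rate at least $2b$. Since $\ddot x\ge-a$, it is at least $W+W_*$ at time $t_3+2b/a$. Hence
$$2\Delta_T>2b/a+\Theta(W_*).$$

*Case B: every test scenario has $x(t_1)\ge W$.* Then (21) holds in all test scenarios, so it is assignable by Theorem 1. Take the two continuations of one test scenario from $t_1-b/a$. By (8) and (14), at time $t_1$ they differ by at least
$$2c+2b\cdot\frac ba-a\Big(\frac ba\Big)^2=W_0.$$
The upper one is therefore at least $W+W_0$, and $2\Delta_T\ge\Theta(W_0)$.

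These cases prove part 1 and the first inequality in (22). They also prove part 2, since its hypothesis excludes Case A and (21) implies (7). The last inequality in (22) holds because $\Theta$ is increasing and concave, $\Theta(0)=0$, and $W_*\le2W_0$.

**2) Upper Bound.** Take $a'\in[a/2,a)$, and put $\gamma=2c+2b^2/a'$ and $V=\phi(W+\gamma)$. For every large $t_1$ there is a curve $r$ on $[0,t_1]$ with
$$r(0)=p_0+\gamma/2,\quad\dot r(0)=0,\quad r(t_1)=W+\gamma,\quad\dot r(t_1)=-V,$$
$$r\ge W+\gamma,\qquad\dot r\ge-V,\qquad|\ddot r|\le a-a'.$$
Indeed, $r(0)\ge W+\gamma$ because $\gamma\le2W_*<2W$. The curve can wait, climb to a sufficient height, accelerate to the rate $-V$, and coast.

After $t_1$, continue it by $\dot r=-\phi(r)$. Set $\ell=r-\gamma$ on $[0,t_1]$ and $\ell=0$ afterwards. We check that $(\ell,r)$ is a core.

For $t>t_1$, Lemma 2(a) applies. For $t\le t_1$, use (16), with the left derivative of $\ell$ at $t_1$. Since $\ddot r\ge-(a-a')$ everywhere, the computation of Lemma 2(b) puts both curves $P$ below $r$ for all later times. It also puts both curves $Q$ above $\ell$ up to $t_1$.

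It remains to show that both curves $Q$ are nonnegative. For the top pair, this follows from $\dot r\ge-V\ge-\phi(r)$ as in Lemma 2(a). For the bottom pair, $Q\ge W-V^2/(2a)$. This is nonnegative because $\sqrt{2aW}\ge2b$ gives
$$(V+2b)^2=2aW+4b^2a/a'\le2aW+8b^2\le\big(\sqrt{2aW}+2b\big)^2.$$

The pair $(p_0,0)$ is the midpoint of the top and bottom pairs at time $0$, so it is clear. By Theorem 1, the envelope $(\ell,r)$ is assignable. It implies (21) with $2\Delta_T=\Theta(\gamma)$. Letting $a'\to a$ completes (22).

**3) Sharp Asymptotics.** The lower estimate in (23) follows from $\Theta(W_0)\ge W_0/\phi(W+W_0)$. For the upper estimate, Theorem 1 allows us to work with test scenarios only.

Put $\bar w(t)=w(t-\tau)$ for $t\ge0$, and $\bar w=0$ before. The record determines $\bar w$ almost everywhere up to the present. Equations (5) and (13) give
$$\dot{\hat p}=\hat v+b\bar w,\qquad\dot{\hat v}=u+D\bar w.$$

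Fix $0<V<\sqrt{2aW}$ and $\varepsilon>0$ such that $V^2<2a_1W$, where $a_1=(1-\varepsilon)a$. For large $T=T_{sd}$, choose a nonincreasing curve $\rho$ with $|\ddot\rho|\le a_1$ and the following properties:

- It starts at rest at $p_0$.
- It has constant rate $-V$ on a fixed neighborhood of $T$, with $\rho(T)=W$.
- It stops at a positive level.

This is possible because $V^2/(2a_1)<W\le p_0-W$. With $H=2b/(\varepsilon a)$, apply
$$u=-D\bar w+\ddot\rho-\frac bH\big[\bar w(t)-\bar w(t-H)\big]+\mu. \tag{24}$$
When $\mu=0$, the error $e=\hat p-\rho$ equals $b\int_0^H(1-s/H)\bar w(t-s)\,ds$. Take $\mu=0$ before $T-H$, and for $0<s\le H$ take
$$\mu(T-s)=-k(s)\bar w(T-s),\qquad k(s)=\min\{b(1-s/H)/s,\ a_1\}.$$
Then
$$|e(T)|\le\int_0^H\big[b(1-s/H)-sk(s)\big]ds\le\int_0^\infty(b-a_1s)_+\,ds=\frac{b^2}{2a_1}.$$

At time $T$, the displacement and rate produced by $\mu$ are known, and are $O(H^2)$ and $O(H)$. Return both to zero in time $O(H)$ with $|\mu|\le a_1$, and then set $\mu=0$. For small $b$, the term $\mu$ acts only where $\ddot\rho=0$. Hence $|u|\le D+a_1+\varepsilon a=U$. At all times $e=O(b^2)$ and $\dot e=O(b)$, uniformly in $T$.

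Consequently, for small $b$, the estimate $\hat p$ decreases at rate at least $(1-\varepsilon)V$ on the coasting interval. Since $|x-\hat p|\le c$, for small $b$ and $c$ all test scenarios satisfy (21) with
$$\Delta_T=\frac{c+b^2/(2a_1)}{(1-\varepsilon)V}.$$
Theorem 1 makes this envelope assignable. Letting $\varepsilon\to0$ and then $V\to\sqrt{2aW}$ proves (23). ∎

### E. Discussion of Parameter Selection

*Testing an envelope.* The inequalities defining a core are affine in $y$ and become weaker when the later boundaries widen. So if a finite error envelope contains any core, the pointwise hull of its cores is its largest core. By maximality, its interval $Y(t)$ consists of all $y\in[\underline\rho+c,\overline\rho-c]$ that have a clear rate with respect to its later values. The largest core thus obeys a backward recursion on two scalar functions.

*Choosing a tube.* Let a reference performance function start at $(p_0,0)$ and satisfy $|\ddot\rho|\le a-a'$. Under Assumption 4, Lemma 2(b) makes the tube of radius $c+b^2/a'$ around it assignable.

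*Choosing a settling window.* The limit (23) depends on $\Delta_e$ and $O_m$ only through their sum, so a narrower band makes the timing less precise. The asymptotically optimal motion crosses the edge of the band at nearly the highest rate from which it can still stop. As $W\downarrow W_*$, (22) gives $\Delta_T^*\sim(b/a)\ln\big(W_*/(W-W_*)\big)$.

*Scope.* The paper [1] assumes a known bound on $\dot d$. Our sufficiency statements remain valid under that assumption, but such a bound may permit narrower envelopes. If Assumption 3 fails, (iii) remains sufficient, and it is necessary with $\nu$ replaced by $\sqrt{2\eta D}$. We place no limit on how fast the torque may switch.

## VI. Numerical Illustration

The following values are evaluations of the formulas above. Take a principal axis with inertia $2.8\ \mathrm{kg\,m^2}$ and exact sensors. Following the simulation data of [1], let $U=0.05\ \mathrm{N\,m}$ and $D=2.5\times10^{-3}\ \mathrm{N\,m}$, and treat the $0.1$ s update step as a latency. Require zero overshoot and a quaternion band of $10^{-5}$, so that $W\approx5.6\times10^{-5}$. The initial error is $0.1$ rad.

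| Quantity | Value |
|---|---|
| Limiting band $W_*$, in quaternion units | $4.93\times10^{-6}$ |
| Earliest guaranteed settling time, by (19) | $4.87$ s |
| Best precision $\Delta_T^*$, by (22) | between $8.6$ and $9.1$ ms |
| Latency at which the requirement becomes impossible | about $0.142$ s |

## VII. Conclusions

For one axis with an amplitude-bounded disturbance, known torque limits and schedule, and $\nu^2\le2\eta D$, assignability of an envelope is equivalent to a system of linear inequalities on a sub-envelope. For the three-axis spacecraft with data of small size $\delta$, the same test holds up to an $O(\delta)$ change in the disturbance bound. With constant torque limit and latency, and a start measured at rest away from the target, it yields the least overshoot-free envelope and the sharp small-uncertainty limit on settling-time precision. Wide three-axis envelopes, less accurate gyros, and disturbances with a known rate bound remain outside the exact criterion.

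## VIII. Appendix: Proof of Theorem 2

Let $N=\max\{\|\boldsymbol x\|_\infty,\|\dot{\boldsymbol x}\|_\infty\}$ and $K_1=4+2\max_iD_i$, and take $\delta\le1$. Any motion consistent with the first reading has $N(\sigma_0)\le2\delta$. As long as $|\ddot x_i|\le2D_i$, it has $N\le K_1\delta$ on $[\sigma_0,0]$. A motion inside the envelope has $N\le\delta$ on $\mathcal T$.

For small $\delta$, the pair $(\boldsymbol x,\dot{\boldsymbol x})$ gives smooth coordinates on the region $N\le2K_1\delta$, $q_{e0}>0$. Differentiating (1) gives
$$\ddot{\boldsymbol x}=\boldsymbol G(\boldsymbol u-\boldsymbol m+\boldsymbol d)+\boldsymbol f,$$
where
$$\boldsymbol G=2\boldsymbol J\boldsymbol F_e\boldsymbol J^{-1},\qquad \boldsymbol f=2\boldsymbol J\dot{\boldsymbol F}_e\boldsymbol\omega_e+\boldsymbol G(\boldsymbol\Omega_e+\boldsymbol m).$$
At zero error, $\boldsymbol G=\boldsymbol I_3$ and $\boldsymbol f=\boldsymbol 0$. Both are smooth in $(\boldsymbol x,\dot{\boldsymbol x},\boldsymbol\omega_d,\dot{\boldsymbol\omega}_d)$. So $\boldsymbol G-\boldsymbol I_3$, $\boldsymbol G^{-1}-\boldsymbol I_3$ and $\boldsymbol f$ are $O(\delta)$ on this region.

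Define $\tilde{\boldsymbol d}=\ddot{\boldsymbol x}-(\boldsymbol u-\boldsymbol m)$. There is then a constant $K$, with the stated dependence, such that
$$\|\tilde{\boldsymbol d}-\boldsymbol d\|_\infty\le K\delta \tag{25}$$
whenever $\boldsymbol u$ is admissible and either $\boldsymbol d$ or $\tilde{\boldsymbol d}$ lies in $\prod_i[-D_i,D_i]$. Reduce $\delta_0$ so that $K\delta_0<\min_iD_i$. All closed loops below are well defined by the method of steps, because the age has a positive lower bound.

**1) Sufficiency.** Run the three controllers given by Theorem 1 on the spacecraft. Suppose $N$ first reaches $2K_1\delta$ at a time $t^*$. By (25), each component agrees up to $t^*$ with a scenario of $\mathcal A_i(D_i+K\delta)$, whose disturbance is $\tilde d_i$ extended by zero. Such scenarios have $N\le K_1\delta$, a contradiction. Hence the agreement holds throughout, and the envelope is met.

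**2) Necessity.** Run the spacecraft controller on the linear model $\ddot{\boldsymbol x}=\boldsymbol u-\boldsymbol m+\tilde{\boldsymbol d}$, with $|\tilde d_i|\le D_i-K\delta$. Until $N$ first reaches $2K_1\delta$, the resulting curve defines a spacecraft motion. Inverse dynamics gives its disturbance, and (25) shows that $|d_i|\le D_i$.

The motion is therefore the beginning of an admissible spacecraft scenario, and it meets the envelope up to that time. Thus $N\le K_1\delta$, and the level $2K_1\delta$ is never reached. The linear model consequently meets the envelope in every scenario.

Fixing scenarios on the other two axes gives a controller for $\mathcal A_i(D_i-K\delta)$. Theorem 1 then yields (iii). ∎
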